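# Doubly Exponential Pivot Counts in Separated Continuous Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss's simplex based algorithm solves a separated continuous linear program with $K$ states and $J$ controls by increasing the time horizon, in at most $2^{2^{K+J}}$ pivots. We show that the double exponential cannot be removed. We count the base-sequences visited on problems that satisfy Weiss's feasibility and non-degeneracy assumptions, excluding those visited inside subproblems. For $K+J\le n$ and $n\ge20$, the worst case lies between $2^{2^{n/2-10}}$ and $2^{2^{0.85n+2}}$. When the number of constraints grows and the number of controls grows faster, we determine the top exponent asymptotically. The worst case is at most singly exponential with one state, and doubly exponential with two.

**Key words.** Continuous Linear Programming, Simplex Method, Worst Case Complexity

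## 1. Introduction

Continuous linear programs go back to Bellman [3]. Anderson [2] used the separated ones to model job shops, and Pullan [13,14] established the form of their solutions and their duality theory. Weiss [17] found an exact finite algorithm for the problem with linear data:

$$
\text{SCLP}\qquad
\begin{aligned}
V(T)=\max\ &\int_0^T\big((\gamma+(T-t)c)'u(t)+d'y(t)\big)\,dt\\
\text{s.t. }&\int_0^tGu(s)\,ds+Fy(t)+x(t)=\alpha+at,\\
&Hu(t)=b,\qquad x(t),u(t)\ge0,\quad t\in[0,T].
\end{aligned}\tag{1}
$$

There are $K$ states $x$, $J$ controls $u$ and $L$ supplementary states $y$, and $H$ has $I$ rows.

An optimal solution is described by a sequence of bases of an ordinary linear program. The algorithm increases $T$ from $0$ and pivots whenever this base-sequence has to change. There are at most $\binom{K+J}{K+I-L}\le 2^{K+J}$ bases, and a base-sequence is determined by its set of bases. This is the source of the bound of $2^{2^{K+J}}$ pivots in [17, Theorem 8].

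One might expect that bound to be far too large. Shindin, Masin, Weiss and Zadorojniy [15] observe pivot counts roughly proportional to a product of two problem dimensions. Shindin and Weiss [16] describe the worst case of a generalization of the algorithm as exponential, like that of the ordinary simplex method.

A singly exponential lower bound is immediate from known results. When the state constraints do not bind, (1) is a parametric linear program, so the examples of Murty [11] and Goldfarb [6] apply. These descend from the Klee–Minty cube [9]; see also [1], and [5] for parametric quadratic programs. We know of no larger published lower bound for (1).

In this paper we:

- Construct problems with four states that need $2^{2^{(K+J)/2-9}}-1$ pivots.
- Reduce the top exponent in the upper bound from $K+J$ to $0.85(K+J)+2$.
- Show that when $K+I$ and $J/(K+I)$ tend to infinity, the true top exponent is asymptotically half of the one obtained by counting all bases.
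- Show that two states are necessary and sufficient for doubly exponential behavior.

These statements concern problems that satisfy the assumptions of [17]. In the upper bounds, a pivot together with the subproblems it calls counts as one step.

The construction uses three known ideas.

1. Optimal solutions of a multi-period linear program can follow a tent map, as Nishimura and Yano [12] showed. The particular sum of iterated tent maps behind our first example is the approximation of the parabola used by Yarotsky [18].
2. Repeated reflections describe exponentially many linear pieces with few constraints [4,8].
3. A function built from maxima and linear combinations is a difference of two linear programs; see Hertrich and Loho [7]. Proposition 5 is a variant of this in which the function multiplies a control.

We combine them so that a single small problem (1), with constant coefficients, runs through exponentially many periods, each of which reuses the same few states.

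Section 2 states the results and proves the upper bounds. Section 3 develops the construction. Section 4 gives the examples and completes the proofs. Section 5 discusses the scope of the results.

## 2. Theory

### 2.1. Base-sequences and validity ranges

We recall what we need from [17], using the numbering of its November 2002 version. The dual problem runs in the remaining time $s=T-t$. Writing $\pi(s)=\int_0^sp$, its constraints are

$$G'\pi(s)+H'r(s)-q(s)=\gamma+cs,\qquad F'p(s)=d,\qquad p(s),q(s)\ge0.\tag{2}$$

The primal and dual rates satisfy

$$Gu+F\dot y+\dot x=a,\quad Hu=b;\qquad\qquad G'p+H'\dot r-\dot q=c,\quad F'p=d.\tag{3}$$

Both systems are assumed to have full row rank. A *basis* $B$ is a basis of the first system that contains all of $\dot y$. It determines complementary basic solutions of the two systems. It is *admissible* if these have $u^B\ge0$ and $p^B\ge0$.

**Assumption 1 (Feasibility and boundedness).** The problems $\max\{d'y:Fy+x=\alpha,\ x\ge0\}$ and $\min\{b'r:H'r-q=\gamma,\ q\ge0\}$ have optimal solutions, with slacks $x^0$ and $q^0$. The first system of (3) has a solution with $u,\dot x\ge0$ and $u'q^0=0$. The second has a solution with $p,\dot q\ge0$ and $p'x^0=0$.

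**Assumption 2 (Non-degeneracy).** In neither system of (3) is the right hand side a linear combination of fewer columns than there are rows.

An *optimal base-sequence* for horizon $T$ is a sequence of adjacent admissible bases that meets the conditions of [17, Theorem 4]. It divides $[0,T]$ into intervals of positive length, one for each basis. It defines optimal primal and dual solutions with continuous states, whose rates on each interval are the basic solutions. Under Assumption 2 the following facts hold.

- **(W1)** Feasible solutions with $x(t)'p(T-t)=u(t)'q(T-t)=0$ almost everywhere are optimal. The solution given by an optimal base-sequence is the only optimal one, up to null sets [17, Corollaries 1, 4].
- **(W2)** Inside the interval of $B$, we have $x_k>0$ exactly when $\dot x_k\in B$, and $q_j=0$ exactly when $u_j\in B$ [17, (14)].
- **(W3)** The value $c'u^B+d'\dot y^B$ strictly decreases along the sequence [17, Corollary 3]. Hence the sequence is determined by its set of bases.
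- **(W4)** The horizons for which a given sequence is optimal form an open interval, its *validity range*. On this range the interval lengths are affine in $T$ [17, Theorem 5, (19), Corollary 7]. Hence $V$ is a polynomial of degree at most two there.
- **(W5)** An optimal base-sequence exists for almost all $T,\alpha,\gamma$ for which Assumption 1 holds [17, Theorem 4].

Call a problem *regular* if it satisfies both assumptions and all but finitely many $T>0$ have an optimal base-sequence. By (W3)–(W5), almost every problem that satisfies the assumptions is regular.

For a regular problem, let $R$ be the number of base-sequences that are optimal for some $T>0$. Their validity ranges are disjoint by (W1). The algorithm passes through all of them, so it makes $R-1$ pivots, apart from those made inside subproblems.

### 2.2. Main results

**Theorem 1.** *Let $R_1(n)$ be the largest value of $R$ over regular problems with $K+J\le n$. For $n\ge20$,*

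$$\lfloor n/2\rfloor-9\ \le\ \log_2\log_2R_1(n)\ \le\ 0.85\,n+2 .$$

*The lower bound holds already for $K=4$, $L=0$.*

**Theorem 2.** *Let $R_2(\kappa,J)$ be the largest value of $R$ over regular problems with $K+I\le\kappa$ and at most $J$ controls. For $\kappa\ge10$ and $J\ge4\kappa$,*

$$\lfloor J/\kappa\rfloor^{\lfloor\kappa/2\rfloor-4}\ \le\ \log_2R_2(\kappa,J)\ \le\ 4^{\kappa+1}\binom{J+1}{\lceil\kappa/2\rceil}.$$

*In particular, $\log_2\log_2R_2(\kappa,J)=\frac\kappa2\log_2(J/\kappa)+O(\kappa+\log J)$.*

Counting all $\binom{K+J}{\kappa}$ bases gives the leading term $\kappa\log_2(J/\kappa)$. That argument therefore loses exactly a factor of two in the top exponent, as $\kappa$ and $J/\kappa$ grow.

**Theorem 3.** *(i) Every regular problem with $K=1$ has $R\le2^{4J+4}$.*

*(ii) For every $m\ge2$ there are regular problems with $K=2$, $L=0$, $J\le48m+69$ and $R\ge2^{2^m}$.*

The lower bounds come from the value function, which does not depend on any algorithm.

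**Theorem 4.** *For every $m\ge2$ there is a problem (1), not required to be regular, with $K=2$, $L=0$ and rational data of encoding length polynomial in $m$, whose value $V(T)$ agrees with $2^{2^m}$ distinct polynomials on as many open intervals.*

The rest of this section supplies the upper bounds. The proofs of the theorems are completed in Section 4.4.

### 2.3. Counting bases

We use the upper bound theorem of McMullen [10] in its dual form. A polytope of dimension $\delta\ge1$ with $k$ facets has no more faces of any dimension than the dual cyclic polytope. The latter is simple, and its number of vertices is

$$\binom{k-\lceil\delta/2\rceil}{\lfloor\delta/2\rfloor}+\binom{k-\lfloor\delta/2\rfloor-1}{\lceil\delta/2\rceil-1}.$$

Let $\varphi=(1+\sqrt5)/2$. Then $\binom ij\le\varphi^j(1+1/\varphi)^i=\varphi^{i+j}$. Also, each vertex of a simple polytope lies in $2^\delta$ faces. So the polytope has

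$$\text{at most }2\varphi^k\text{ vertices and at most }2^{\delta+1}\tbinom{k}{\lfloor\delta/2\rfloor}\text{ non-empty faces.}\tag{4}$$

Now take a polyhedron defined by $J$ inequalities in an affine space. Divide out its lineality space, and cut it by a hyperplane beyond all its vertices. This gives a polytope and loses no face, so (4) applies with $k\le J+1$.

**Proposition 1.** *Under Assumption 2 there are at most $4(2\varphi)^{(K+J)/2}$ admissible bases.*

*Proof.* Fix the set of basic $\dot x_k$, in one of $2^K$ ways. In the first system of (3), set the other $\dot x_k$ to zero and impose $u\ge0$. Each admissible basis with the chosen set gives a vertex of this polyhedron. Distinct bases give distinct vertices, because basic variables are non-zero.

By (4) there are at most $4\cdot2^K\varphi^J$ admissible bases. The same argument for the second system gives $4\cdot2^J\varphi^K$. Take the geometric mean. □

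**Proposition 2.** *In a regular problem with $K+I\le\kappa\le J$ and at most $J$ controls, at most $4^{\kappa+1}\binom{J+1}{\lceil\kappa/2\rceil}$ different bases occur in the optimal base-sequences of all horizons together.*

*Proof.* By (2), the dual solution for every horizon stays in the same polyhedron

$$\{(s,\pi,r):G'\pi+H'r-cs\ge\gamma\},$$

whose dimension is at most $\kappa+1$. By (W2), the controls in a basis that occurs correspond to the inequalities that are tight at some point of this polyhedron. That set is determined by the smallest face containing the point.

By (4) there are at most $2^{\kappa+2}\binom{J+1}{\lceil\kappa/2\rceil}$ such sets. There are at most $2^\kappa$ choices of basic $\dot x_k$. □

### 2.4. Problems with one state

**Proposition 3.** *A regular problem with $K=1$ has $R\le12\cdot2^{4J}$.*

*Proof.* When $K=1$, a basis is determined by its set of controls, which is the support of $u^B$. So there are at most $\beta=2^J$ bases. Call a basis *wet* if it contains $\dot x$, and *dry* otherwise. Split each optimal base-sequence into a *head*, the initial run of wet bases, and a *tail*, which starts at the first dry basis. Either part may be empty.

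*A tail is determined by its first basis $B$.* On the interval of $B$ we have $x=0$. The equations $q_j=0$ for $u_j\in B$, together with $F'\pi=ds$, have the transposed basis matrix as their matrix. They therefore determine $(\pi,r,q)$ as an affine function $\psi_B(s)$ that does not depend on $T$.

Suppose $B$ occurs in the solutions for two horizons. Choose remaining times $s_1,s_2$ inside its two intervals, and number the solutions so that $s_1\le s_2$. For the horizon of solution 2, use

- the rates of solution 2 while $s>s_2$,
- the rates of $B$ while $s_1<s<s_2$,
- the rates of solution 1 while $s<s_1$.

This is primal feasible, since $x=0$ on $[s_1,s_2]$. Join the two dual solutions by $\psi_B$. On $[s_1,s_2]$ we have $p=p^B\ge0$, and $q\ge0$ because $q$ is affine and non-negative at both ends. The resulting pair is complementary slack, so by (W1) it is solution 2. Hence the same bases follow $B$ in both solutions. There are at most $\beta+1$ tails.

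*Counting heads.* If a wet basis exists then $L=0$, since the columns of $\dot y$ are multiples of the column of $\dot x$. Let $B$ be wet and admissible. Its columns of $H$ form an invertible matrix. So the equations $q_j=0$ for $u_j\in B$ determine $r$ and $q$ in (2) as affine functions of $(s,\pi)\in\mathbb R^2$.

Let $C_B$ be the open convex set on which all the other $q_j$ are positive. On $C_B$, the point $u^B$ is the unique maximizer of $(\gamma+cs-G'\pi)'u$ subject to $Hu=b$, $u\ge0$. Hence the sets $C_B$ are disjoint, and a line of constant $\pi$ meets them in the order of $c'u^B$.

Each $C_B$ projects to an interval of the $\pi$-axis. So at most $4\beta+1$ different ordered lists of sets are met by such lines. During a head $p=0$, so $(s,\pi)$ moves along one of these lines, and by (W2) it lies in $C_B$ inside the interval of $B$. A head is therefore a consecutive part of one of the lists.

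There are at most $1+(4\beta+1)\beta^2\le6\beta^3$ heads, and $R\le6\beta^3(\beta+1)\le12\beta^4$. □

## 3. Construction

From now on $L=0$, and $U=\{u\ge0:Hu=b\}$.

### 3.1. Perturbation

Our examples are degenerate, so we first show that a complicated value function forces many pivots on nearby regular problems.

Given a problem with $a=0$, let $O_\eta$ be the following box of perturbed problems. Every $\tilde a_k$ lies in $[\eta,2\eta]$, every entry of $G,H,\alpha,b,\gamma,c$ changes by at most $\eta^2$, and $\tilde\alpha\ge\alpha$.

**Proposition 4.** *Consider a problem with $a=0$ and $\alpha\ge0$ such that:*

*(i) $H$ has full row rank, and $U$ is bounded and contains a strictly positive point.*

*(ii) Every maximizer of $\gamma'u$ over $U$ has $Gu=0$.*

*(iii) $V$ agrees with $R_0$ distinct polynomials on $R_0$ non-empty open intervals.*

*Then for all small $\eta>0$, almost every problem in $O_\eta$ is regular, and every regular problem in $O_\eta$ has $R\ge R_0$.*

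*Proof.* Since $U$ is non-empty and bounded, $H'\zeta>0$ for some $\zeta$. This persists under perturbation, so the sets $\tilde U$ are uniformly bounded.

Every point of either of $U,\tilde U$ is within $O(\eta^2)$ of the other set. Indeed, the residual in the equations is $O(\eta^2)$ and can be removed with a bounded right inverse of $H$ or $\tilde H$. Non-negativity is secured by mixing in the strictly positive point with weight $O(\eta^2)$.

We check Assumption 1. The first boundary problem has $x^0=\tilde\alpha$. The second is dual to maximizing $\tilde\gamma'u$ over $\tilde U$. So it has a solution, and a maximizer $\tilde u$ satisfies $\tilde u'q^0=0$. This $\tilde u$ is within $O(\eta^2)$ of a point of $U$ that is optimal for $\gamma$ up to $O(\eta^2)$. As $U$ is a polytope, that point is within $O(\eta^2)$ of a maximizer. By (ii), $\tilde G\tilde u=O(\eta^2)\le\tilde a$, which gives the required primal rates. For the dual rates take $p=0$ and let $\dot r$ be a large multiple of $\zeta$.

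Assumption 2 fails only on a null set. Hence almost every problem in $O_\eta$ is regular.

Next, $\tilde V(T)\to V(T)$ for each $T$, along any sequence of problems in $O_\eta$ with $\eta\to0$. Given a feasible $u(t)$, replace it by the nearest point of $\tilde U$. The new states satisfy $\tilde x_k(t)\ge x_k(t)+(\eta-O(\eta^2))t\ge0$, so $\liminf\tilde V(T)\ge V(T)$. Conversely, feasible controls of the perturbed problems are uniformly bounded. Their weak limit points in $L^2$ are feasible for the original problem, and the objective values converge along the same subsequences. So $\limsup\tilde V(T)\le V(T)$.

The intervals in (iii) are disjoint. Between any two consecutive ones there is a point in no neighborhood of which $V$ is a polynomial. Fix disjoint open intervals around these $R_0-1$ points.

Suppose there are regular problems with $R<R_0$ for arbitrarily small $\eta$. Each has at most $R_0-2$ boundaries between validity ranges. So along a subsequence, one of the fixed intervals always lies in a single validity range. By (W4), $V$ is there a pointwise limit of polynomials of degree at most two, and hence a polynomial. This is a contradiction. □

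### 3.2. Piecewise linear rewards from linear data

A *program* is a list of functions $w_1,\dots,w_g$ of time, called *gates*, of the form

$$w_h(t)=\max_l\ \ell_{hl}(t),\qquad \ell_{hl}(t)=\beta_{hl}(t)+\sum_{k<h}\beta_{hl}^k\,w_k(t).$$

Here $\beta_{hl}(t)$ is affine and the $\beta_{hl}^k$ are constants. The *size* $\sigma$ is the total number of functions $\ell_{hl}$. An absolute value or a positive part is one gate of size two.

Fix an end time $t^*$. The program *computes* a vector function $f$ if

$$f(t)=f^0(t)+\sum_hw_h(t)f^h\qquad(t\le t^*),$$

with $f^0$ affine and the other $f^h$ constant. Consider the following problem with $J_0$ controls, in which a longer horizon means an earlier start:

$$
\begin{aligned}
V_0(T)=\max\ &\int_{t^*-T}^{t^*}f(t)'v(t)\,dt\\
\text{s.t. }&x(t)=\alpha-\int_{t^*-T}^tG_0v(s)\,ds\ge0,\qquad\mathbf 1'v(t)=1,\quad v(t)\ge0.
\end{aligned}\tag{5}
$$

**Proposition 5.** *Suppose a program with $g$ gates and size $\sigma$ computes $f$. Then there is a problem (1) with the same $K$ and $\alpha$, with $a=0$, $I=g+1$ and $J=J_0+\sigma$, such that*

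$$V(T)=V_0(T)+\sum_{h=1}^g b_h\int_{t^*-T}^{t^*}w_h(t)\,dt.\tag{6}$$

*It satisfies condition (i) of Proposition 4. It also satisfies condition (ii) if every maximizer of $f(t^*)'v$ over the simplex has $G_0v=0$.*

*Proof.* Add controls $u_{hl}\ge0$ that do not affect the states. Keep the row $\mathbf 1'v=1$ and add the rows

$$\sum_lu_{hl}=b_h+(f^h)'v+\sum_{k>h}\sum_l\beta_{kl}^h\,u_{kl},\qquad h=1,\dots,g.\tag{7}$$

Let $\Theta$ bound all $|\beta_{kl}^h|$ and $|f_j^h|$, and set

$$b_h=1+\Theta\Big(1+2\sum_{k>h}b_k\Big)=(1+\Theta)(1+2\Theta)^{g-h}.\tag{8}$$

Choose any $v$ in the simplex and satisfy the rows in the order $h=g,\dots,1$. By induction, the right hand side of (7) always lies in $[1,2b_h]$. So at each step it may be divided among the $u_{hl}$ in any proportions. Thus $U$ is bounded and has a strictly positive point. The rows are block triangular, hence independent.

Take the reward rate to be $f^0(t)'v+\sum_{h,l}\beta_{hl}(t)u_{hl}$. Its coefficients are affine in the remaining time $t^*-t$. After a shift of the time origin this is a problem (1), with data independent of $T$.

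Substitute $\beta_{hl}=\ell_{hl}-\sum_{k<h}\beta_{hl}^kw_k$ and use (7). The reward rate becomes

$$f(t)'v+\sum_hb_hw_h(t)-\sum_{h,l}\big(w_h(t)-\ell_{hl}(t)\big)u_{hl}.$$

The last sum is non-negative. For any $v$ we can make it zero, by giving the whole right hand side of row $h$ to an index $l$ that attains the maximum. This proves (6). At $t=t^*$ it shows that the $v$-part of a maximizer of $\gamma'u$ maximizes $f(t^*)'v$, which gives the last claim. □

### 3.3. Production in periods

We now specify (5). Fix integers $N,D\ge1$ and put $t^*=4N+2$. For $i=1,\dots,N$, *period $i$* is the time interval $(4i-2,4i+2)$.

There are $D$ goods, kept in two stores numbered modulo 2, so $K=2D$. Initially store 0 holds $\bar z\ge0$ and store 1 is empty. There are three kinds of control.

- *Idling* does nothing and earns nothing.
- *Loading* adds a vector $e$ per unit time to store 0, where $\bar z+e\ge0$.
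- An *activity* $j$ has an input $P_j\in\mathbb R_+^D$, an output $Q_j\in\mathbb R_+^D$, a payment $\rho_j$, and a non-empty set $S_j$ of positive integers of equal parity. It is *scheduled* in the periods $i\in S_j$. Per unit time it removes $P_j$ from store $i-1$ and adds $Q_j$ to store $i$, where $i$ is any element of $S_j$.

An activity may be used at any time. The schedule will be enforced by the rewards. Put

$$\Delta_j(t)=\operatorname{dist}(t,4S_j),\qquad \delta_j=\mathbf 1'P_j-\mathbf 1'Q_j,$$

$$\Phi_j(i)=\rho_j+2(N-i+1)\mathbf 1'P_j-2(N-i)\mathbf 1'Q_j.$$

The function $\Phi_j$ is affine, with slope $-2\delta_j$. Each activity also has a continuous function $\iota_j(t)$, its *counter*, which will approximate the number of the current period. The rewards are

$$f_{\rm load}(t)=-Ct,\qquad f_j(t)=\Phi_j(\iota_j(t))-C(\Delta_j(t)-1)^+.\tag{9}$$

Here $C$ is the least integer that exceeds both $(2N+2)\|e\|_1$ and $|\Phi_j(\iota_j(t))|+(2N+2)\mathbf 1'Q_j$, for all $j$ and all $t\in[-2,t^*]$.

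A *plan from* $z^0$ is a control on $[2,t^*]$ that uses only idling and scheduled activities, and in each period consumes exactly the stock left by the previous one. That is, the total amounts $v_j^i$ of the activities in period $i$ satisfy

$$\sum_jP_jv_j^i=z^{i-1},\qquad z^i=\sum_jQ_jv_j^i.$$

A *price sequence* consists of vectors $\lambda^0,\dots,\lambda^N\in[-2,2]^D$ with $\lambda^N=0$. For an activity scheduled in period $i$, its *profit* is

$$\Pi_j^i=\rho_j-P_j'\lambda^{i-1}+Q_j'\lambda^i,$$

and its *margin* at a time $t$ in that period is

$$\Pi_j^i-2\delta_j(\iota_j(t)-i)-C(|t-4i|-1)^+.\tag{10}$$

Idling has margin zero. The prices *support* a plan if, at almost every time, the plan uses only controls of largest margin among idling and the scheduled activities.

**Proposition 6.** *Suppose that:*

*(a) A program with $g$ gates and size $\sigma$ computes all the functions $\iota_j$ and $(\Delta_j-1)^+$, and its gates are affine on $[-2,1]$.*

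*(b) There are $R_0$ price sequences with distinct values of $e'\lambda^0$. Each supports a plan from $\bar z+\xi e$ for every $\xi$ in some non-empty open subinterval of $(0,1)$.*

*If there are $A$ activities, then some problem (1) with $K=2D$, $I=g+1$ and $J=A+2+\sigma$ satisfies the hypotheses of Proposition 4 with this $R_0$.*

*Proof.* The program computes the rewards (9), so we may apply Proposition 5. At $t^*$ all $\Delta_j\ge2$, so every reward except that of idling is negative. Conditions (i) and (ii) of Proposition 4 follow. It remains to prove (iii).

Fix one of the price sequences and put $\mu^i=\lambda^i+2(N-i)\mathbf 1$. Then

$$\mu^i\in[0,2N+2]^D,\qquad\mu^N=0,\qquad\mu^{i-1}\ge\mu^{i+1}.$$

Define a step function $\mu(t)\in\mathbb R^{2D}$ as follows. In period $i$, store $i-1$ has price $\mu^{i-1}$ and store $i$ has price $\mu^i$. Before time 2 the prices are those of period 1. The only change at time $4i+2$, for $1\le i<N$, is that the price of store $i-1$ drops from $\mu^{i-1}$ to $\mu^{i+1}$.

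Let $t_0=t^*-T\in[-2,1]$. For any feasible solution of (5), write $X_i$ for the content of store $i-1$ at time $4i+2$. Summation by parts gives

$$\int_{t_0}^{t^*}f'v\,dt=\bar z'\mu^0+\int_{t_0}^{t^*}(f-G_0'\mu)'v\,dt-\sum_{i=1}^{N-1}(\mu^{i-1}-\mu^{i+1})'X_i-(\mu^{N-1})'X_N.$$

Let $\psi(t)$ be the largest of the *net rates* $(f(t)-G_0'\mu(t))_j$. Then

$$\int_{t_0}^{t^*}f'v\,dt\ \le\ \bar z'\mu^0+\int_{t_0}^{t^*}\psi\,dt.\tag{11}$$

Equality holds if all $X_i=0$ and only controls of largest net rate are used.

Put $\theta=e'\mu^0/C\in(-1,1)$. The net rates on $[-2,t^*]$ are as follows.

- Idling has net rate zero.
- Loading has net rate $C(\theta-t)$ before time 2, and a negative net rate afterwards.
- Before time 2, and in periods in which it is not scheduled, an activity has $\Delta_j\ge2$. Its net rate is negative by the choice of $C$.
- In a period $i\in S_j$ we have $\Delta_j=|t-4i|$, and the net rate $f_j-P_j'\mu^{i-1}+Q_j'\mu^i$ equals the margin (10).

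Let $\xi$ lie in the interval given by (b), and take $t_0=\theta-\xi\in(-2,1)$. Load during $[t_0,\theta]$, idle until time 2, and then follow the supported plan from $\bar z+\xi e$.

This is feasible. During loading, store 0 stays on the segment from $\bar z$ to $\bar z+e$. In period $i$, one store decreases from $z^{i-1}$ to zero while the other increases from zero to $z^i$. The solution gives equality in (11). So on an open interval of horizons,

$$V_0(T)=\bar z'\mu^0+\int_2^{t^*}\psi\,dt+\frac C2\,(T-t^*+\theta)^2.$$

The $R_0$ price sequences have distinct values of $\theta$, and therefore give distinct polynomials. By (a) and (6), $V-V_0$ is a single polynomial for $t_0\in[-2,1]$. This proves (iii). □

## 4. Examples

### 4.1. Sign patterns

Both examples have one price sequence for each choice of signs $\epsilon_0,\dots,\epsilon_{M-1}\in\{+1,-1\}$. The signs record the branches taken by $M$ iterations of a tent-shaped map. Define

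$$\omega_M=0,\qquad\omega_k=\tfrac12\epsilon_k(1+\omega_{k+1}).\tag{12}$$

By induction $|\omega_k|<1$. Thus $\epsilon_k$ is the sign of $\omega_k$, and $\omega_{k+1}=2|\omega_k|-1$. It follows that the $2^M$ sign patterns give $2^M$ distinct values of $\omega_0$.

### 4.2. An example with four states

**Proposition 7.** *For $m\ge1$ and $\nu\ge3$, the hypotheses of Proposition 4 are satisfied by problems with $K=4$ and*

*(i) $I=m+4$, $J=2m+14$, $R_0=2^{2^m}$;*

*(ii) $I=2m+4$, $J=m(\nu+1)+14$, $R_0=2^{\nu^m}$.*

*Proof.* Put $\nu=2$ in case (i). Let $D=2$, $N=M=\nu^m$, $\bar z=(0,1)$ and $e=(1,-1)$. Take two copies of each activity below. For one copy $S_j$ consists of the odd positive integers, and for the other of the even ones. Thus $A=6$.

| Activity | $P_j$ | $Q_j$ | $\rho_j$ |
|---|---|---|---|
| pair | $(1,1)$ | $(1/2,\,0)$ | $1/2$ |
| single 1 | $(1,0)$ | $(0,\,1/4)$ | $0$ |
| single 2 | $(0,1)$ | $(0,\,1/4)$ | $0$ |

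Use the counters $\iota_j=(t+\Delta_j)/4$. In a period $i\in S_j$ we have $\iota_j-i=(t-4i)^+/2$. Since all $\delta_j>0$, the margin is at most the profit, with equality on $[4i-1,4i]$.

*The program.* For $h>0$ let

$$Z_h(z)=z+2\sum_{l=1}^{\nu-1}(-1)^l(z-lh)^+.$$

This equals $z$ for $z\le0$, and $\operatorname{dist}(z,2h\mathbb Z)$ for $0\le z\le\nu h$. The sums of $(z-lh)^+$ over odd $l$ and over even $l$ are convex, and together they have $\nu+1$ linear pieces. So $Z_h$ needs two gates of total size $\nu+1$. For $\nu=2$, one gate of size two suffices.

Let

$$E(t)=(Z_4\circ Z_{4\nu}\circ\cdots\circ Z_{4\nu^{m-1}})(t-4).$$

Then $E(t)=t-4$ for $t\le4$. Each $Z_h$ here maps $[0,\nu h]$ into $[0,h]$ and preserves the distance to $8\mathbb Z$. Hence $E(t)=\operatorname{dist}(t-4,8\mathbb Z)$ for $4\le t\le t^*$.

So for $t\le t^*$ we have $\Delta_j=|E|$ for the odd copies and $\Delta_j=4-E$ for the even copies. Three more gates of size two, namely $|E|$, $(|E|-1)^+$ and $(3-E)^+$, complete the program. All gates are affine for $t\le1$. The dimensions given by Proposition 6 are as stated.

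*Plans.* Fix the signs and any $\xi_N\in(0,1)$. Going backwards, put $\xi_k=\xi_{k+1}/2$ if $\epsilon_k=+1$, and $\xi_k=1-\xi_{k+1}/2$ otherwise. As $\xi_N$ varies, $\xi_0$ fills an open subinterval of $(0,1)$. Let

$$z^k=4^{-k}(\xi_k,\,1-\xi_k).$$

Call good 1 *scarce* in $z^k$ if $\epsilon_k=+1$, and good 2 scarce otherwise. The other good is *plentiful*.

In period $k+1$, use the pair in the amount $4^{-k}\xi_{k+1}/2$, which exhausts the scarce good. Use the single activity of the plentiful good for the remaining amount $4^{-k}(1-\xi_{k+1})$. This consumes $z^k$ and produces $z^{k+1}$. The total amount is at most one, so we carry it out during $[4k+3,4k+4]$ and idle for the rest of the period.

*Prices.* Starting from $\lambda^N=0$, put

$$\lambda^k_{\rm plentiful}=\tfrac14\lambda_2^{k+1},\qquad\lambda^k_{\rm scarce}=\tfrac12+\tfrac12\lambda_1^{k+1}-\tfrac14\lambda_2^{k+1}.$$

By induction $\lambda^k\in[0,1]^2$. The scarce price exceeds the plentiful price by $\frac12(1+\lambda_1^{k+1}-\lambda_2^{k+1})\ge0$. Comparison with (12) gives $e'\lambda^k=\omega_k$.

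The two activities that are used have profit zero, and the third has profit at most zero. So the prices support the plan. Section 4.1 and Proposition 6 finish the proof. □

For instance, $m=10$ in case (i) gives a problem with 4 states, 34 controls and 14 rows in $H$. Its value function has at least $2^{1024}$ pieces within $4097<T<4100$.

### 4.3. An example with two states

In the previous example the stock shrinks geometrically, and two goods are needed to record both its scale and the number $\xi_k$. With one good, the scale must be recorded by the schedule instead.

We work in rounds. Each round folds the stock at full size, shrinks it, collects a payment proportional to it, and expands it again. Each round shrinks it further than the one before.

**Proposition 8.** *For $m\ge2$, the hypotheses of Proposition 4 are satisfied by a problem with $K=2$, $J\le48m+69$ and $R_0=2^{2^m}$, whose data are rational, with encoding length polynomial in $m$.*

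*Proof.* Let $D=1$, $M=2^m$, $N=4M^2$, $\bar z=0$ and $e=1$. There are rounds $k=0,\dots,M-1$, each with steps $l=1,\dots,2M$. Step $l$ of round $k$ consists of the odd period $4Mk+2l-1$ and the even period $4Mk+2l$. There are seven activities.

| Activity | $P_j$ | $Q_j$ | $\rho_j$ | Parity | Steps of round $k$ |
|---|---|---|---|---|---|
| keep | $1/8$ | $1/16$ | $0$ | odd | $l=1$ |
| discard | $1/4$ | $0$ | $0$ | odd | $l=1$ |
| shrink | $1$ | $1/8$ | $0$ | odd | $1<l<M$ |
| paid shrink | $1$ | $1/8$ | $1/8$ | odd | $l=M$ |
| odd copy | $1$ | $1$ | $0$ | odd | $M<l\le2M$ |
| expand | $1$ | $8$ | $0$ | even | $k<l\le k+M$ |
| even copy | $1$ | $1$ | $0$ | even | all other $l$ |

For the even copy, we take $S_j$ to be the even integers in the intervals

$$[(4M+2)k+2M+2,\ (4M+2)(k+1)],\qquad 0\le k<M.$$

This agrees with the table up to period $N$.

Use the counters $\iota_j(t)=(t+2-\Delta_j(t+2))/4$. Points of $4S_j$ are at least 8 apart. So in a period $i\in S_j$ we have $\Delta_j(t+2)=t+2-4i$, and $\iota_j=i$. The margin (10) is therefore

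$$\Pi_j^i-C(|t-4i|-1)^+.\tag{13}$$

*The program.* If a finite set $S$ is symmetric about $t_c$, then

$$\operatorname{dist}(t,S)=\operatorname{dist}\big(|t-t_c|,\ \{|s-t_c|:s\in S\}\big).$$

Such a reflection costs one gate of size two. Each of the six different sets $4S_j$ is a union of $2^m$ equally spaced translates of an arithmetic progression. The translates have disjoint convex hulls and at most $M+1$ terms.

After $m$ reflections one progression remains. After at most $m+1$ more, one point remains, and one absolute value gives the distance. For $t\le4$ these gates are affine, since at each stage the argument stays on one side of the current set.

We need $\Delta_j(t)$, $\Delta_j(t+2)$ and one positive part for each set. So $g\le6(4m+5)$, all gates are affine for $t\le1$, and $J\le9+12(4m+5)=48m+69$.

All coefficients of the program and of (9) are $O(N)$ and have bounded denominators. By (8), the encoding length is polynomial in $m$.

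*Depths.* Within round $k$, let the *depth* $h$ start at zero. Raise it by one after each odd period with $l\le M$, and lower it by one after each expansion. At the end of step $l$,

$$h=\min(l,M)-\min((l-k)^+,M)\in[0,k].$$

So $0\le h\le k+1$ after every period. Also, $h=k$ just before the paid shrink, and $h=0$ at the end of the round.

*Prices.* Fix the signs and put $\lambda^0=\omega_0$. For a period $i$ of round $k$ that ends at depth $h$, put

$$\lambda^i=\begin{cases}8^{h-k-1}(1+\omega_{k+1})&\text{if $i$ precedes the paid shrink of round $k$},\\[2pt] 8^{h-k-1}\,\omega_{k+1}&\text{otherwise.}\end{cases}$$

Then $|\lambda^i|\le2$ because $h\le k+1$, and $\lambda^N=0$.

In every period except the first of a round, one activity is scheduled, and its profit is zero. For the paid shrink this reads $\frac18-\frac18(1+\omega_{k+1})+\frac18\omega_{k+1}=0$. For the others it reads $\lambda^{i-1}=Q_j\lambda^i$.

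In the first period of round $k$, the output price is $\lambda^+=8^{-k}(1+\omega_{k+1})\in(0,2)$. The input price is $8^{-k}\omega_k=\epsilon_k\lambda^+/2$. So the profits of keep and discard are

$$\big(0,\,-\lambda^+/8\big)\quad\text{if }\epsilon_k=+1,\qquad\qquad\big(\lambda^+/8,\ \lambda^+/8\big)\quad\text{if }\epsilon_k=-1.$$

In the second case, by (13), the two margins are equal, and they are positive on an interval of length

$$\tau_k=2+\lambda^+/(4C)\in(2,4).$$

This length depends on the signs but not on the stock.

*Plans.* Take any $\xi_M\in(0,1)$. Going backwards, put

$$\xi_k=\xi_{k+1}/4\quad\text{if }\epsilon_k=+1,\qquad\qquad\xi_k=(\tau_k-\xi_{k+1})/4\quad\text{if }\epsilon_k=-1.$$

All $\xi_k$ lie in $(0,1)$, and $\xi_0$ fills an open interval as $\xi_M$ varies.

Round $k$ starts with stock $\xi_k$. In its first period $i$, use keep for a time $2\xi_{k+1}$ within $[4i-1,4i+1]$. If $\epsilon_k=-1$, also use discard for the rest of the interval of positive margin. Idle at all other times. In both cases this consumes exactly $\xi_k$, produces $\xi_{k+1}/8$, and uses only controls of largest margin.

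In each later period $i$ of the round, pass the whole stock through the scheduled activity within $[4i-1,4i+1]$, where its margin is zero. This is possible because the stock at depth $h$ is $8^{-h}\xi_{k+1}<1$. The round ends with stock $\xi_{k+1}$.

So the prices support the plan. Section 4.1 and Proposition 6 finish the proof. □

### 4.4. Completing the proofs

*Proof of Theorem 1.* By (W3) and Proposition 1, $\log_2R\le4(2\varphi)^{n/2}$, and $\frac12\log_2(2\varphi)<0.85$. For the lower bound, apply Propositions 7(i) and 4 with $m=\lfloor n/2\rfloor-9$, so that $K+J=2m+18\le n$. □

*Proof of Theorem 2.* The upper bound follows from (W3) and Proposition 2. For the lower bound, apply Propositions 7(ii) and 4 with $m=\lfloor\kappa/2\rfloor-4$ and $\nu=\lfloor J/\kappa\rfloor$. Then $K+I=2m+8\le\kappa$, and the number of controls is

$$m(\nu+1)+14\le J/2+\kappa/2+14\le J.$$

The last statement follows by taking logarithms of the two bounds. □

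*Proof of Theorems 3 and 4.* Theorem 3(i) follows from Proposition 3, and Theorem 3(ii) from Propositions 8 and 4. Theorem 4 is contained in Proposition 8. □

## 5. Discussion and Extensions

### 5.1. Where the second exponential comes from

The first exponential is the familiar one. The controls in (7) solve a parametric linear program whose optimal basis changes exponentially often, and this serves as a clock.

The second comes from the states, which carry a real number through all these changes. Each fold doubles the number of ways in which the solution can depend on its start. With one state this cannot happen: by the proof of Proposition 3, once the state is zero on an interval, the current basis fixes the rest of the base-sequence.

The difference from ordinary linear programming also appears when the number of constraints is fixed. Proposition 7(ii) with $m=1$ gives ten rows, hence polynomially many bases, and yet $R\ge2^{J-15}$.

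### 5.2. Scope of the results

The lower bounds hold for every regular problem in a box $O_\eta$. They therefore survive a further small perturbation of an interior point, such as the one used in [17] to separate simultaneous collisions. We have not estimated how small $\eta$ must be. Polynomial encoding length is claimed only for the unperturbed problem of Theorem 4, and nothing is claimed about random instances such as those of [15].

The bounds concern the path that increases $T$ with $\alpha$ and $\gamma$ fixed. Other paths can be much shorter. If an optimal primal and dual pair is restricted to $[0,t]$, then by (2) and (W1) it is optimal for horizon $t$, with $\gamma$ replaced by

$$\gamma+c(T-t)-G'\pi(T-t).$$

As $t$ grows, these boundary values trace a polygonal path along which the solution gains one basis at a time. This takes at most $2^{K+J}$ steps, but the path is defined in terms of the solution. We do not know whether a pivoting rule can find a comparably short path.

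Finally, Theorem 1 places the constant in the top exponent between $1/2$ and $0.85$. Its exact value is left open.
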